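# Extension of the Kolmogorov–Rogozin inequality to suprema, and of the local limit theorem to bounded Donsker classes

Claude

*Autonomous unpublished manuscript*

The Rademacher statistic, the error deviance and the least number of training errors are all, up to sign, suprema of sums of $n$ independent terms. Concentration inequalities and Donsker's theorem describe such a supremum $R$ on the scale $\sqrt n$. Hush and Scovel [8] observed that the first two statistics satisfy the condition $\sum(R-R_i)\le R$ of Boucheron, Lugosi, and Massart [2], where $R_i$ omits the $i$-th observation and the increments have both signs. For the Rademacher statistic this led to tail bounds weaker than McDiarmid's. Yet the condition expresses a strong cancellation, since $n$ terms of order one add up to something typically of order $\sqrt n$. Here we use this cancellation to describe $R$ on the scale of a single observation. For independent variables and any countable class, we bound the probability of a short interval by the ratio of a truncated expected supremum to the least truncated variance (Theorem 2). For identically distributed variables and every countable, uniformly bounded Donsker class, we find the asymptotics of this probability at each nonzero point of the limit law (Theorem 3). The length of the interval may grow arbitrarily slowly, and it may be fixed under lattice or nonlattice conditions.

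We first recall what is known for a single sum [16, 19]. Throughout, $\tau(y)=\max\{-1,\min\{1,y\}\}$, and a prime on an observation denotes an independent copy.

**Theorem 1 (Kolmogorov, Rogozin, Esseen; Gnedenko; Stone)** *Let $Y_1,Y_2,\dots$ be independent real random variables, let $S_n=\sum_{i\le n}Y_i$, and let $\ell>0$. With an absolute constant $C$,*
$$P(t<S_n\le t+\ell)\le C\Big(\sum_{i\le n}E\,\tau\big((Y_i-Y_i')/\ell\big)^2\Big)^{-1/2}.$$
*Suppose also that the $Y_i$ are identically distributed with mean $m$ and variance $v\in(0,\infty)$, and that $\ell$ lies in the smallest closed subgroup of $\mathbb R$ containing $Y_1-Y_1'$ almost surely. If $t_n/\sqrt n\to t$ and $p$ is the $N(0,v)$ density, then*
$$P(t_n<S_n-nm\le t_n+\ell)=\frac{\ell}{\sqrt n}\,(p(t)+o(1)).$$

For suprema of Gaussian processes, the density was studied by Tsirel'son [20]. It was bounded by Nazarov [14] in terms of the number of variables, and by Chernozhukov, Chetverikov, and Kato [5] in terms of the expected supremum. The closest non-Gaussian inequality is the Littlewood–Offord theorem for polytopes of O'Donnell, Servedio, and Tan [15], which builds on Kane [9]. It concerns random signs and depends on the number of facets. Local limit theorems are known for the empirical distribution function on the line [3] and for functionals of random walks with regular step densities [7]. We know of none for general classes.

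Gaussian approximation does not reach this scale. The errors in the recent bounds [1, 6] grow with the number of functions, and for norms of sums of bounded vectors the central limit theorem can converge arbitrarily slowly [17]. We work directly with the maximizer, exchanging one observation as in Stein's method. The general plan of combining weak convergence with a smoothness estimate is familiar; see [18]. Finite classes are always ordered, and "the maximizer" means the first one.

**Lemma 1** *Let $X_1,\dots,X_n$ be independent, let $F$ be a finite class of measurable real functions, and let $h:F\to\mathbb R$. Let $R=\max_f\,(h(f)+\sum_i f(X_i))$, with maximizer $\hat f$, and put $b_i(f)=\tau(f(X_i)-f(X_i'))$. Then for every $t$,*
$$E\Big[\sum_i \big(b_i(\hat f)\big)_-^2\,;\ t<R\le t+1\Big]\le 2E\max_f\Big|\sum_i b_i(f)\Big|.$$

*Proof.* Let $R^i$ and $\hat f^i$ be the maximum and the maximizer after $X_i$ is replaced by $X_i'$. Trying each maximizer in the other problem gives
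$$\hat f^i(X_i)-\hat f^i(X_i')\le R-R^i\le \hat f(X_i)-\hat f(X_i'),$$
so that $b_i(\hat f^i)\le\tau(R-R^i)\le b_i(\hat f)$. Put $\psi(z)=\min\{(z-t)_+,2\}$. Exchanging $X_i$ and $X_i'$ exchanges $(R,\hat f)$ with $(R^i,\hat f^i)$ and changes the sign of $b_i$. Since $\psi\ge0$,
$$\begin{aligned}2E[\psi(R)b_i(\hat f)]&=E[\psi(R)b_i(\hat f)-\psi(R^i)b_i(\hat f^i)]\\&\ge E[(\psi(R)-\psi(R^i))\,\tau(R-R^i)]\\&=2E[(\psi(R^i)-\psi(R))\,\tau(R^i-R)\,;\ R^i>R].\end{aligned}$$
Suppose that $t<R\le t+1$ and $c=(b_i(\hat f))_->0$. Then $R^i-R\ge c$, and both factors in the last expectation are at least $c$. Now sum over $i$ and use $\psi\le2$. ∎

**Theorem 2** *Let $X_1,\dots,X_n$ be independent, let $F$ be a countable class of measurable real functions, and let $h:F\to\mathbb R$. Put $R=\sup_f\,(h(f)+\sum_i f(X_i))$. For $\ell>0$ let $b_i(f)=\tau\big((f(X_i)-f(X_i'))/\ell\big)$ and*
$$M=E\sup_f\Big|\sum_i b_i(f)\Big|,\qquad V=\inf_f\sum_i E\,b_i(f)^2 .$$
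*If $V>0$, then for every $t$,*
$$P(t<R\le t+\ell)\le \frac{12M}{V}.$$
*If $F$ has $N$ elements, the probability is also at most $C\sqrt{\log(2N)/V}$, with $C$ absolute.*

*Proof.* By scaling take $\ell=1$. The events $\{R\le s\}$ for finite classes increasing to $F$ decrease to the corresponding event for $F$, so we may take $F$ finite. Each $b_i$ is symmetric. Hence $\sum_i(b_i(\hat f))_-^2\ge V/2-\Delta$, where
$$\Delta=\max\Big\{0,\ \max_f\sum_i\big(E(b_i(f))_-^2-(b_i(f))_-^2\big)\Big\}.$$
The map $y\mapsto y_-^2$ is 2-Lipschitz on $[-1,1]$. Symmetrization and the contraction principle [11, Chapter 4], applied with the zero function added to the class, give $E\Delta\le4M$. By Lemma 1,
$$\tfrac V2\,P(t<R\le t+1)\le 2M+4M.$$

For the last assertion, split $F$ according to the conditions $2^jV\le\sum_iEb_i(f)^2<2^{j+1}V$, $j\ge0$. If $R$ lies in the interval, so does the maximum over one of the pieces. By Bernstein's inequality the $j$-th piece has $M\le C(\sqrt{2^jV\log 2N}+\log 2N)$. Summing the resulting bounds gives $C(x+x^2)$, where $x=\sqrt{\log(2N)/V}$. This suffices because the claim is trivial for $x>1$. ∎

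No moments are assumed in Theorem 2, and $N=1$ recovers the first part of Theorem 1.

From now on the $X_i$ have a common law $P$. Write $\bar f=f-Pf$ and $v(f)=P\bar f^2$, and suppose that $|\bar f|\le B$ for all $f\in F$, where $B\ge1$. Put $D_n=\sup_f|\sum_{i\le n}\bar f(X_i)|$. For a finite class and any $h$, define
$$R=\max_f\Big(h(f)+\sum_{i\le n}\bar f(X_i)\Big),\qquad W=\max_f\Big(h(f)+\sum_{i<n}\bar f(X_i)\Big).$$
Let $\hat f$ and $g$ now denote the *centered* versions of the respective maximizers. Put $X=X_n$ and $\delta=\hat f(X)-g(X)$, and let $E_X$ denote expectation given $X_1,\dots,X_{n-1}$. Since $\hat f$ is symmetric in the sample,
$$E[\Psi\,u(\hat f(X))]=E\Big[\Psi\cdot\frac1n\sum_{i\le n}u(\hat f(X_i))\Big]\tag{1}$$
for every continuous $u$ and every bounded symmetric function $\Psi$ of the sample.

**Lemma 2** *We have $g(X)\le R-W\le\hat f(X)$, so that $\delta\ge0$. Moreover,*
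$$E\delta\le \frac{ED_n}{n},\qquad E_X\|\hat f-g\|_{L^1(P)}\le4E_X\delta .$$

*Proof.* The first assertion follows by trying each maximizer in the other problem. Since $E_Xg(X)=0$, the bound on $E\delta$ follows from (1).

Fix $X_1,\dots,X_{n-1}$. When $X=x$, write $f_x$ for $\hat f$, $\delta(x)$ for $\delta$, and $w_x\le W$ for the value of this maximizer in the problem defining $W$. For any $x$ and $y$,
$$w_x+f_x(x)\ge W+g(x),\qquad w_x+f_x(y)\le w_y+f_y(y)\le W+g(y)+\delta(y).$$
Subtracting gives $f_x(y)-g(y)\le\delta(x)+\delta(y)$. The function $f_x-g$ has mean zero, so
$$\|f_x-g\|_1=2P(f_x-g)_+\le2\delta(x)+2E_X\delta.$$
Integrate over $x$. ∎

For $h=0$, summing $R-W\le\hat f(X)$ over the omitted observation gives the condition of [8]. The positivity of $\delta$ and the formula for its mean are known from work on leave-one-out stability [13]. The last inequality of the lemma lets us pass from the omitted observation to a fresh one.

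**Lemma 3** *If $v(f)\ge a>0$ throughout the class, then for every $s$,*
$$P(s\le R\le s+1)\le\frac{6B}{na}\,E[D_n\,;\ R>s-3B].$$

*Proof.* Put $\psi(z)=\min\{(z-s+3B)_+,\,5B+1\}$ and $y=R-W\in[-B,B]$. By Lemma 2,
$$\hat f(X)\psi(R)\ge y\psi(R)=g(X)\psi(W)+(y-g(X))\psi(W)+y(\psi(R)-\psi(W)).$$
The first term on the right has mean zero, and the other two are nonnegative. On the event $A=\{s-B\le W\le s+1+B\}$ we have $\psi(W)\ge2B$ and $\psi(R)-\psi(W)=y$. There the last two terms add up to at least $2B(y-g(X))+y^2\ge g(X)^2$. Thus $aP(A)\le E[\hat f(X)\psi(R)]$. Since $A$ contains $\{s\le R\le s+1\}$, the lemma follows from (1). ∎

Now let $F$ be a countable, uniformly bounded Donsker class. Its closure $F^*$ in $L^2(P)$ is compact. Put
$$m=\sup_{f\in F}Pf,\qquad K=\{\bar f:f\in F^*\},\qquad K_0=\{\bar f:f\in F^*,\ Pf=m\}.$$
The $L^1$ and $L^2$ topologies agree on $K$. Let $G$ be the centered Gaussian process on $K$ with covariance $P(f_1f_2)$ and continuous paths, and let
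$$Z=\max_{f\in K_0}G(f).$$
Distinct points of $K_0$ have nondegenerate increments, so the maximizer $J$ is almost surely unique [10, Lemma 2.6].

Let $D_n$ refer to the whole class, and let $D_n(a)$ be the same supremum restricted to $v(f)\le a$. The Donsker property [21, Section 2.3] and the bounded differences inequality give
$$ED_n^2\le Cn,\qquad \lim_{a\to0}\limsup_n ED_n(a)/\sqrt n=0.\tag{2}$$
Until the end of the proof of Theorem 3, constants may depend on $F$, $P$ and the point $t$.

Take any finite classes $F_n\subset F$ which are $1/n$-nets of $F$ in $L^2$. Define $R,W,\hat f,g$ using $F_n$ and $h(f)=n(Pf-m)\le0$, so that $R=\max_{F_n}\sum_i f(X_i)-nm$. If functions $x_n$ converge uniformly on $F$ to the path $f\mapsto G(\bar f)$, then the maximum over $F_n$ of $\sqrt n(Pf-m)+x_n(f)$ tends to $Z$, and its centered maximizer tends to $J$. The extended continuous mapping theorem [21, Theorem 1.11.1] therefore gives
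$$(W/\sqrt n,\ g)\Rightarrow(Z,J).\tag{3}$$
If $O$ is an open neighborhood of $K_0$ in $K$, compactness gives $\gamma>0$ such that $Pf\le m-\gamma$ whenever $\bar f\notin O$. Hence, for each fixed $c$,
$$P(\hat f\notin O,\ R\ge-c\sqrt n)\le P(D_n\ge\gamma n-c\sqrt n)=O(1/n).\tag{4}$$

Call $t$ *regular* if $t>0$, or if $t<0$ and $0\notin K_0$, or if $t=0$ and $K_0$ consists of one nonzero function.

**Lemma 4** *Let $t$ be regular. There are an open interval $U\ni t$, a constant $C$, and a function $\beta$ with $\beta(\eta)\to0$ as $\eta\to0$, such that*
$$\limsup_n\sup_{s\in\sqrt nU}\sqrt n\,P(s\le R\le s+1)\le C,$$
$$\limsup_n\sup_{s\in\sqrt nU}\sqrt n\,P(s\le R\le s+1,\ v(\hat f)\le\eta)\le\beta(\eta).$$
*The same holds with $(W,g)$ in place of $(R,\hat f)$.*

*Proof.* It is enough to prove the second bound for small $\eta$. The first then follows by applying Lemma 3 to the subclass $\{v>\eta\}$. If $0\notin K_0$, the second bound follows from (4).

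Otherwise $t>0$, and we take $U=(t/2,2t)$. Talagrand's inequality [12] states that
$$P(D_n(a)\ge2ED_n(a)+x)\le\exp\big(-c\min\{x^2/(na),\ x/B\}\big).$$
By (2), for small $\eta$ and large $n$ this gives
$$P(D_n(a)\ge t\sqrt n/4)\le e^{-c/a},\qquad n^{-1/2}\le a\le\eta.$$
Put $a_j=2^{-j}\eta$, and let $j_n$ be the last index with $a_j\ge n^{-1/2}$. Since $h\le0$, maximizers with $v\le a_{j_n}$ contribute probability at most $e^{-c\sqrt n/2}$. For $j<j_n$, apply Lemma 3 to the subclass $\{a_j/2<v\le a_j\}$. Its maximum lies in $[s,s+1]$ with probability at most
$$\frac{C}{na_j}E[D_n\,;\ D_n(a_j)\ge t\sqrt n/4]\le\frac{C}{\sqrt n\,a_j}e^{-c/(2a_j)}.$$
We may thus take $\beta(\eta)=C\sum_ja_j^{-1}e^{-c/(2a_j)}$. The proof for $W$ is the same, with $n-1$ summands. ∎

**Lemma 5** *Near each regular $t$, the measures $P(Z\in ds)$ and $E[v(J);Z\in ds]$ have continuous densities $p$ and $q$.*

*Proof.* If $K_0$ is one nonzero function, then $Z$ is normal and $J$ is constant. So assume $t\ne0$. By (3) and Lemma 4, both measures have bounded densities on $U$, and $P(Z\in ds,\ v(J)<\eta)$ has density at most $\beta(\eta)$ there. We show that $p$ and $q$ have essential oscillation zero at $t$. All points near $t$ are also regular, so this yields continuous versions.

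Fix $\eta>0$ and $\alpha\in(0,1/4)$ with $I=[t-\alpha|t|,\,t+\alpha|t|]\subset U$. Let $\pi f\in\mathbb R^k$ list the first $k$ coordinates of $f$ in an orthonormal basis of the closed span of $K_0$. Then
$$G(f)=\langle\xi,\pi f\rangle+w(f),$$
where $\xi$ is standard normal and $w$ is an independent continuous process. Write $\|\cdot\|$ for the supremum norm on $K_0$. By martingale convergence $E\|w\|\to0$ as $k$ grows, and by compactness $|\pi f|^2\to v(f)$ uniformly. Call $w$ *good* if $\|w\|\le\alpha|t|$. Choose $k$ so that
$$P(w\text{ is not good})\le\alpha\eta,\qquad \sup_{K_0}\,(v(f)-|\pi f|^2)\le\min\{\alpha,\eta/2\}.$$
Given $w$, put $H(x)=\max_{K_0}(\langle x,\pi f\rangle+w(f))$. This function is convex and Lipschitz, $Z=H(\xi)$, and $\nabla H(\xi)=\pi J$ almost surely. The constants below do not depend on $k$, $\alpha$ or $\eta$.

Let $\psi$ be smooth and nondecreasing, with values in $[0,1]$ and bounded derivative. Integrate by parts for a mollification of $H$, discard its nonnegative Laplacian, and pass to the limit. This gives
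$$E[\psi'(Z)|\pi J|^2\mid w]\le E[\psi(Z)\langle\xi,\pi J\rangle\mid w]\le E\|G\|.$$
If $v(J)\ge\eta$, then $|\pi J|^2\ge\eta/2$. Consequently the $w$ which are not good contribute at most $C(\beta(\eta)+\alpha)$ to either density on $I$.

Now fix a good $w$ and write $\xi=ru$ with $|u|=1$. The radius has a density $\chi$ for which $r\chi(r)$ is bounded and continuous. If $H(ru)\in I$, every maximizer $f$ at $ru$ satisfies
$$\frac{r\langle u,\pi f\rangle}{t}=\frac{H(ru)-w(f)}{t}\in[1-2\alpha,1+2\alpha].\tag{5}$$
So, while $H(ru)\in I$, its one-sided derivatives in $r$ have the sign of $t$ and modulus at least $|t|/(2r)$. Also $|H(0)|\le\alpha|t|$. Hence $r\mapsto H(ru)$ either misses $I$ or crosses all of it exactly once. In the latter case the solution $r_s$ of $H(r_su)=s$ is continuous in $s\in I$. By (5), the density of $Z$ given $(u,w)$ is
$$(1+O(\alpha))\,r_s\chi(r_s)/|t|.\tag{6}$$
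The expectation of $r_s\chi(r_s)/|t|$ over good $w$ and crossing directions $u$ is continuous in $s$, by bounded convergence. It is at most $2\operatorname{ess\,sup}_Up$. Thus the contribution of good $w$ to $p$ has essential oscillation $O(\alpha)$ at $t$.

For $q$ we multiply (6) by $v_s$, the largest variance of a maximizer at $r_su$. As $s\to t$, all limit points of these maximizers are maximizers at $r_tu$. For each maximizer $f$ at $r_tu$, the nonzero vector $\pi f$ is an outer normal there to the convex set $\{H\le t\}$, which has nonempty interior. Such a set has a unique normal direction at almost every boundary point. Radial projection is locally Lipschitz away from the origin, so the normal direction at $r_tu$ is unique for almost every crossing direction $u$. For these $u$ the vectors $\pi f$ are proportional, and by (5) their ratios are $1+O(\alpha)$. Hence
$$\limsup_{s\to t}|v_s-v_t|\le C\alpha.$$
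By Fatou's lemma, the contribution of good $w$ to $q$ also has essential oscillation $O(\alpha)$ at $t$. Let $\alpha$ and $\eta$ tend to zero. ∎

Lemma 2 gives $E\delta=O(n^{-1/2})$. This is the same order as the probability of one unit interval, so we must show that $\delta$ does not concentrate at a single level.

**Lemma 6** *For regular $t$, the quantity*
$$\kappa(\epsilon)=\limsup_n\sqrt n\,E\big[\delta\,;\ |W/\sqrt n-t|\le\epsilon\big]$$
*tends to zero as $\epsilon\to0$.*

*Proof.* Let $\psi$ be smooth with values in $[0,1]$, equal to one on $[t-\epsilon,t+\epsilon]$ and to zero outside $[t-2\epsilon,t+2\epsilon]$, with $\int|\psi'|=2$. By Lemma 2, $|\hat f(X)(R-W)-g(X)^2|\le2B\delta$. Taylor's formula and $E_Xg(X)=0$ therefore give
$$E\Big[\hat f(X)\psi\Big(\frac R{\sqrt n}\Big)\Big]=E\Big[\delta\,\psi\Big(\frac W{\sqrt n}\Big)\Big]+\frac1{\sqrt n}E\Big[v(g)\psi'\Big(\frac W{\sqrt n}\Big)\Big]+O(1/n).$$
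By (1), (2), Lemma 4 and the Cauchy–Schwarz inequality, the left side is at most $C\sqrt{\epsilon/n}$ for large $n$. By (3),
$$\kappa(\epsilon)\le C\sqrt\epsilon-\int q\psi'\le C\sqrt\epsilon+2\sup_{|s-t|\le2\epsilon}|q(s)-q(t)|.$$
Now apply Lemma 5. ∎

For $f\in K$, let $\Lambda(f)$ be the smallest closed subgroup of $\mathbb R$ containing $f(X)-f(X')$ almost surely.

**Theorem 3** *Let $X_1,X_2,\dots$ be independent with law $P$, let $F$ be a countable, uniformly bounded $P$-Donsker class, and let $T_n=\sup_{f\in F}\sum_{i\le n}f(X_i)$. Define $m$, $K_0$ and $Z$ as above. Then the law of $Z$ has a continuous density $p$ on $\mathbb R\setminus\{0\}$. If $t_n/\sqrt n\to t\ne0$, then*
$$P(t_n<T_n-nm\le t_n+\ell_n)=\frac{\ell_n}{\sqrt n}\,(p(t)+o(1))$$
*in each of the following cases:*

*(i) $\ell_n\to\infty$ and $\ell_n/\sqrt n\to0$;*

*(ii) $\ell_n=\ell>0$ is fixed, and $\Lambda(f)=\mathbb R$ for every nonzero $f\in K_0$;*

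*(iii) all differences $f(x)-f(y)$ with $f\in F$ are integers, and $\ell_n=\ell$ is a fixed positive integer lying in $\Lambda(f)$ for every nonzero $f\in K_0$.*

*If $K_0$ consists of one nonzero function, then $p$ is a normal density and $t=0$ is also allowed.*

*Proof.* If $0\in K_0$, some sequence in $F$ converges almost everywhere to the constant $m$. Then $T_n\ge nm$ and $Z\ge0$ almost surely, which settles negative $t$. We may therefore assume that $t$ is regular, and Lemma 5 provides $p$. Choose the nets $F_n$ so large that the distribution functions of $R$ and $T_n-nm$ differ by at most $1/n$ at $t_n$ and at $t_n+\ell_n$. It now suffices to prove the formula for $R$, for an arbitrary sequence of nets.

Consider case (i). Let $\varphi$ be a smooth probability density supported in $[-2,2]$, and put $\varphi_L(z)=L^{-1}\varphi((z-t_n)/L)$. The indicator of $(0,1]$ can be approximated from above and below by multiples of such densities, so it suffices to show that $\sqrt n\,E\varphi_{\ell_n}(R)\to p(t)$. Since $|R-W|\le B$, Lemma 4 allows us to replace $R$ by $W$ with error $O(1/\ell_n)$.

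Fix small $\eta,\epsilon>0$. Let $\psi$ be the compactly supported primitive of $\varphi_{\ell_n}-\varphi_{\epsilon\sqrt n}$. For large $n$, both $|\psi|$ and $|\psi'|$ are at most one. The weight $\omega(f)=1/\max\{v(f),\eta\}$ is bounded and Lipschitz on $K$ for the $L^1$ distance. Put
$$Y=\omega(\hat f)\hat f(X)\psi(R),\qquad Y_0=\omega(g)g(X)\psi(W+g(X)).$$
For large $n$ both vanish unless $|W/\sqrt n-t|\le3\epsilon$, and
$$|Y-Y_0|\le C_\eta(\delta+\|\hat f-g\|_1).$$
As in the proof of Lemma 6, (1) gives $|EY|\le C_\eta\sqrt{\epsilon/n}$. The last inequality of Lemma 2 then gives
$$\limsup_n\sqrt n\,|EY_0|\le C_\eta\big(\sqrt\epsilon+\kappa(3\epsilon)\big).$$

On the other hand, Taylor's formula gives
$$EY_0=E[\omega(g)v(g)\psi'(W)]+o(n^{-1/2}).$$
Indeed, for $L=\ell_n$ and for $L=\epsilon\sqrt n$, the remainder is $O(L^{-2})$ on an event of probability $O(L/\sqrt n)$. The product $\omega(g)v(g)$ lies in $[0,1]$ and equals one unless $v(g)<\eta$. Lemma 4 now yields
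$$\limsup_n\sqrt n\,\big|E\varphi_{\ell_n}(W)-E\varphi_{\epsilon\sqrt n}(W)\big|\le C_\eta\big(\sqrt\epsilon+\kappa(3\epsilon)\big)+C\|\varphi\|_\infty\beta(\eta).$$
By (3), $\sqrt n\,E\varphi_{\epsilon\sqrt n}(W)\to\int\varphi(u)p(t+\epsilon u)\,du$. Letting $\epsilon\to0$, with Lemma 6, and then $\eta\to0$ proves case (i).

For the other cases, put $z=R-t_n$ in case (ii) and $z=\lceil R-t_n\rceil$ in case (iii). Let $\mu_n$ be $\sqrt n$ times the law of $(\hat f,z)$ on $K\times\mathbb R$. By Lemma 4, every subsequence has a further subsequence along which $\mu_n$ converges vaguely to a Radon measure $\mu$. We work along such a subsequence. By (4) and Lemma 4, $\mu$ is carried by $(K_0\setminus\{0\})\times\mathbb R$.

Let $\nu_n$ be $\sqrt n$ times the law of
$$\zeta=(\hat f,\ z,\ \hat f(X),\ \hat f(X')),$$
and let $P_f$ be the law of $f(X)$ for fixed $f$. We claim that $\nu_n$ converges vaguely to
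$$\nu=\mu(df,dz)\,P_f(dy)\,P_f(dy').$$
It is enough to test products $\phi(f,z)u(y)u_1(y')$, with $\phi$ continuous and compactly supported and with $u,u_1$ Lipschitz. Integrating out $X'$ replaces the last factor by $P(u_1\circ\hat f)$. By (1), the middle factor may be replaced by $n^{-1}\sum_iu(\hat f(X_i))$. Symmetrization, contraction, (2) and bounded differences give
$$E\sup_{f\in F}\Big|\frac1n\sum_iu(\bar f(X_i))-P(u\circ\bar f)\Big|^2=O(1/n).$$
The first factor is nonzero with probability $O(n^{-1/2})$. By the Cauchy–Schwarz inequality, replacing the average by $P(u\circ\hat f)$ changes the expectation by $O(n^{-3/4})$. This proves the claim.

Next we show that $\nu$ is invariant under
$$\Theta(f,z,y,y')=(f,\ z+y'-y,\ y',\ y).$$
Let $\hat f'$ and $z'$ be computed with $X'$ in place of $X$. Then $\zeta'=(\hat f',z',\hat f'(X'),\hat f'(X))$ has the same law as $\zeta$. As in Lemma 1,
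$$\hat f(X')-\hat f(X)\le z'-z\le\hat f'(X')-\hat f'(X).$$
In case (iii) the rounding preserves these inequalities, because both bounds are integers. The distance from $\zeta'$ to $\Theta\zeta$ is thus at most
$$\|\hat f'-\hat f\|_1+2|\hat f'(X)-\hat f(X)|+2|\hat f'(X')-\hat f(X')|.$$
Compare both functions with $g$ and use Lemma 2. The expectation of this sum given $X_1,\dots,X_{n-1}$ is at most $28E_X\delta$. If $\Phi$ is Lipschitz and compactly supported, then $\Phi(\zeta')$ and $\Phi(\Theta\zeta)$ vanish unless $|W-t_n|\le C_\Phi$. Lemma 6 gives
$$\sqrt n\,E|\Phi(\zeta')-\Phi(\Theta\zeta)|\to0,$$
and the invariance follows.

Disintegrate $\mu$ as $\lambda(df)\mu_f(dz)$. Since $P_f\otimes P_f$ is symmetric, the invariance says that for $\lambda$-almost every $f$ and $P_f\otimes P_f$-almost every $(y,y')$, the measure $\mu_f$ has period $y'-y$. The periods of a Radon measure form a closed group, so they include $\Lambda(f)$. In case (ii), the $z$-marginal of $\mu$ is therefore a multiple of Lebesgue measure. In case (iii) it is an $\ell$-periodic measure on $\mathbb Z$, where the $z$-marginals of all the $\mu_n$ also live. In both cases there is a $c$ such that, along the subsequence,
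$$\sqrt n\,P(t_n<R\le t_n+j\ell)\to jc\qquad(j=1,2,\dots).$$
Let $j=j_n$ tend to infinity sufficiently slowly. Case (i) shows that $c=\ell p(t)$. This value does not depend on the subsequence, which completes the proof. ∎

Theorem 3 gives no rate of convergence. The point $t=0$ must be excluded in general, since the limit density of the absolute value of a single centered sum jumps there.

Boundedness cannot be replaced by a square integrable envelope. Let $\sigma$ be an independent random sign, and for $k\ge3$ let $A_k$ be disjoint sets with $P(A_k)=k^{-2}4^{-k}$. The functions $\pm2^k\sigma1_{A_k}$ have summable variances, so they form a Donsker class with a square integrable envelope. For $n=4^k$, the set $A_k$ contains exactly one observation with probability at least $1/(2k^2)$. Given this, Chebyshev's inequality shows that with probability at least $1/2$ no other sum exceeds $\sqrt n$. So $T_n$ has an atom of mass at least $1/(4k^2)$ at $\sqrt n$, and conclusion (i) fails for $\ell_n=n^{1/4}$.

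## Applications

All classes below are countable, and the observations are independent and identically distributed. Suppose that each $f$ takes its values in an interval of length $\ell$, and that $v_0=\inf_f v(f)>0$. Then no truncation occurs in Theorem 2, so $V=2nv_0/\ell^2$ and $M\le2ED_n/\ell$. For any $h$ and $t$,
$$P(t<R\le t+\ell)\le\frac{12\,\ell\,ED_n}{nv_0}.\tag{7}$$

Take first the Rademacher statistic $R=\sup_f|\sum_i\sigma_if(X_i)|$, where $|f|\le1$ and the $\sigma_i$ are independent random signs. Applying (7) to the functions $\pm\sigma f(x)$ gives
$$P(t<R\le t+2)\le\frac{24\,ER}{n\inf_fPf^2}.$$
This is the counterpart for finite samples of the Gaussian inequality in [5]. If $F$ is a Donsker class of indicators with $\sup_fPf<1$, then case (iii) of Theorem 3 applies with $\ell=1$. For integers $k_n$ with $k_n/\sqrt n\to t>0$,
$$\sqrt n\,P(R=k_n)\to p(t).$$
Here $p$ is the density of the supremum of the modulus of the centered Gaussian process on $F$ with covariance $P(f_1f_2)$. Without the restriction on $Pf$, the theorem applies with $\ell=2$.

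To compare with [15], consider the maximum of $N$ affine functions of $n$ independent signs. Suppose each function has at least $k$ coefficients of modulus at least one. Theorem 2, applied to the independent variables $(i,\sigma_i)$ with $\ell=2$, has $V\ge k/2$. It bounds the probability of an interval of length two by $C\sqrt{\log(2N)/k}$. The theorem of [15] gives this order when $k$ is $n$ or a fixed fraction of $n$. Here $k$ is arbitrary.

Next let $F$ be a class of $\{0,1\}$-valued losses with error rates $e(f)=Pf$. Let $R$ be either the signed error deviance $\sup_f(ne(f)-\sum_if(X_i))$ or the error deviance $D_n$. By (7),
$$P(t<R\le t+1)\le\frac{12\,ED_n}{n\inf_fe(f)(1-e(f))}.$$
If $F$ has VC dimension $d\ge1$ and the error rates are bounded away from $0$ and $1$, the right side is $O(\sqrt{d/n})$. For every Donsker class of such losses, with no condition on the error rates, case (iii) gives
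$$\sqrt n\,P(t_n<R\le t_n+1)\to p(t)\qquad\text{when }t_n/\sqrt n\to t\neq0,$$
where $p$ is the density of the corresponding Gaussian supremum. Applied to the class $-F$, case (iii) likewise gives the point probabilities of the least number of training errors, centered at $n\inf_fe(f)$.

The order of (7) cannot be improved. Let $N\ge4$ with $\log N\le n$, and take the coordinate functions on $\{0,1\}^N$ with the uniform law. The maximum of their sums is the maximum of $N$ independent binomial variables, and (7) gives $C\sqrt{\log N/n}$. Let $Q(k)$ be the probability that one of these variables is at least $k$, and take the largest $k$ with $Q(k)\ge1/N$. Hoeffding's inequality gives $k+1-\lfloor n/2\rfloor\le C\sqrt{n\log N}$. Since $Q$ is log-concave and $Q(\lfloor n/2\rfloor)\ge1/2$,
$$Q(k+1)/Q(k)\le\exp\big(-c\sqrt{\log N/n}\big).$$
As $Q(k+1)<1/N\le Q(k)$, the atom $(1-Q(k+1))^N-(1-Q(k))^N$ at $k$ is at least $c\sqrt{\log N/n}$.

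Lemma 2 also shows that empirical risk minimization is stable. Let $f_1$ and $f_2$ be the first empirical risk minimizers in a finite bounded class, before and after one observation is replaced by an independent copy. Apply the lemma to $-F$ with $h(f)=nPf$. The centered versions of $f_1$ and $f_2$ have expected $L^1$ distance at most $8ED_n/n$, and each has expected excess risk at most $2ED_n/n$. Hence
$$E\|f_1-f_2\|_{L^1(P)}\le12\,ED_n/n,$$
whatever the size of the class, and with no convexity or margin assumption. Caponnetto and Rakhlin [4] proved asymptotic stability over Donsker classes, for almost minimizers as well.

Finally, let $X$ be a bounded centered random vector which satisfies the central limit theorem in a separable Banach space. A countable norming subset of the dual ball is a bounded Donsker class. Theorem 3 therefore gives the local limit theorem for $\|X_1+\dots+X_n\|$ at every $t>0$, on intervals whose length is $o(\sqrt n)$ and tends to infinity however slowly. It holds on intervals of any fixed length if every continuous linear functional of $X$ is either almost surely zero or nonlattice. No smoothness of the norm is required.
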